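# Two-Point Testing Rates for All Monotone Functionals

Claude

*Autonomous unpublished manuscript*

## Abstract

Le Cam's two-point method bounds the error of estimating $\theta(P)$ by how much $\theta$ varies over a Hellinger ball around $P$, of squared radius about $\log(1/\delta)/n$. This lower bound is attainable for linear functionals and some special problems, but not in general. We determine when it is attainable for functionals that are monotone under stochastic dominance, without assuming linearity, smoothness or moments.

On the real line, one trimmed plug-in estimator attains it at every $P$, for all monotone functionals at once, with squared radius $O(\log(n/\delta)/n)$. This holds even if the ball is cut down to distributions obtained from $P$ by *deleting* mass. The $\log n$ term is necessary for every estimator, however large a factor in the error is allowed. On a countable partially ordered space, a polylogarithmic price is possible exactly when the order has finite width. Our main tool is a finite-sample Sanov inequality for monotone events. It also gives confidence intervals and composite tests with the exact error exponent of the hardest pair.

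## 1 Introduction

If $n$ samples cannot distinguish $P$ from $Q$, no estimator can be accurate to within half of $|\theta(P)-\theta(Q)|$ on both. When is this simplest of lower bounds the truth? Donoho and Liu (1991) showed that it gives the minimax rate for linear functionals over convex classes. For nonlinear functionals it can be far too small, because a mixture of alternatives can be much harder to detect than any single one.

Recent work asks for more: one estimator that matches the two-point bound of the actual distribution, for every distribution. This has been achieved for the mean (Dang et al., 2023) and for certain location families (Compton and Valiant, 2025). Many quantities used in learning fall outside these results. Examples include distortion risk measures, the optimal revenue from a buyer, and the value of a stopping problem. They are nonlinear and need not be smooth, but each is *monotone*: it cannot decrease when probability mass moves to the right.

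There is also a difficulty with the benchmark. Giving an enormous insurance claim probability $1/n^2$ is undetectable, and it changes the mean or the expected shortfall arbitrarily (Bahadur and Savage, 1956). For such functionals the two-point bound is infinite everywhere.

Dick, Kulesza, Sun and Suresh (2023) met the same difficulty in differential privacy. They charged the benchmark only for *subsets* of the data. They showed that this stronger benchmark can still be matched for monotone properties, because once the tails are pruned, any small perturbation is sandwiched in stochastic order between two deletions.

We apply their idea to sampling error. A sample is not a small perturbation of its population, and the two are often mutually singular. Nevertheless, we show that a trimmed sample is sandwiched between two subpopulations that are nearly indistinguishable from the population. We then show that "nearly" cannot be improved, extend the analysis to partial orders, and give consequences for inference.

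## 2 Problem formulation

We observe $n$ i.i.d. samples from $P$. The sample space is $\mathbb R$ unless stated otherwise.

**Definition 1.** Write $P\preceq Q$ if $P(V)\le Q(V)$ for every measurable upward-closed set $V$. A functional $\theta$ with values in $[-\infty,\infty]$ is *monotone* if $P\preceq Q$ implies $\theta(P)\le\theta(Q)$.

A monotone functional defined only on a class $\mathcal D$ extends to all distributions by $\theta(P)=\sup\{\theta(Q):Q\in\mathcal D,\ Q\preceq P\}$. Error bounds always refer to $P$ with $\theta(P)$ finite.

Let $H^2(P,Q)=1-\int\sqrt{dP\,dQ}$, and define
$$\mathcal N(P,h)=\{Q:H^2(P,Q)\le h\},\qquad \mathcal S(P,h)=\{Q\in\mathcal N(P,h):Q\le 2P\}.$$
We call $h$ the *radius*. The condition $Q\le2P$ says that $Q$ is what remains of $P$ after deleting at most half of its mass and renormalizing. The *Hellinger modulus* and the *subset modulus* are
$$\omega(P,h)=\sup_{Q\in\mathcal N(P,h)}|\theta(Q)-\theta(P)|,\qquad \omega_{\rm sub}(P,h)=\sup_{Q\in\mathcal S(P,h)}|\theta(Q)-\theta(P)|.$$
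Clearly $\omega_{\rm sub}\le\omega$. For the mean, $\omega$ is infinite while $\omega_{\rm sub}$ is finite. The following standard fact makes these moduli benchmarks.

**Lemma 1 (Le Cam).** Let $\delta<1/4$ and $h=\frac{\log(1/(4\delta))}{4n}\le\frac12$. For any $Q\in\mathcal N(P,h)$, every estimator has error at least $|\theta(P)-\theta(Q)|/2$ with probability at least $\delta$ under $P$ or under $Q$.

*Proof.* The two probabilities sum to at least $\int\min(dP^n,dQ^n)\ge\frac12(1-h)^{2n}\ge\frac12e^{-4nh}=2\delta$. ∎

**Definition 2.** An estimator $A$ *attains the two-point rate at price* $\kappa$ if, for some finite $\alpha$ and all $P$,
$$\Pr\Big[|A-\theta(P)|>\alpha\,\omega\big(P,\kappa\log(1/\delta)/n\big)\Big]\le\delta .$$
It is *subset-optimal at price* $\kappa$ if this holds with $\omega_{\rm sub}$ in place of $\omega$.

The price is the factor lost in sample size. Our upper bounds have $\alpha=1$, and our lower bounds hold for every $\alpha$.

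**Remark 1.** The radius must be at least of order $\log(1/\delta)/n$. Take $h$ as in Lemma 1, let $\theta$ be the median, and let $P_\pm$ be Bernoulli with parameter $(1\pm\sqrt h)/2$. Then $H^2(P_+,P_-)\le h$, so some error of size $1/2$ has probability at least $\delta$. Yet $\omega(P_\pm,h/9)=0$, because total variation distance is at most $\sqrt2H$.

**Notation.** Logarithms are natural, $Qg=\int g\,dQ$, and $P_n$ is the empirical distribution. We use that $H$ is a metric, that $H^2\le\mathrm{KL}/2$, and that both divergences contract under Markov kernels. The Chernoff information is $C(P,Q)=\sup_{0<a<1}-\log\int (dP)^a(dQ)^{1-a}$. A statement holds with probability at least $p$ if it holds on an event of that probability, so $\theta$ need not be measurable.

### 2.1 Our Contributions

**The price of monotone functionals.** We give one estimator that is subset-optimal for every monotone functional at price $O(1+\log n/\log(1/\delta))$ (Theorem 1). The price is constant when $\delta\le1/n$. It cannot be improved, even against the weaker benchmark $\omega$ (Theorem 3). For means, quantiles and $\ell_p$ minimizers, the same estimator has constant price at every confidence level (Theorem 4). For partial orders, the price is governed by the width (Theorem 5).

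**Exact exponents.** We prove a finite-sample Sanov inequality for all monotone events (Theorem 2). It shows that testing $\theta\le u$ against $\theta\ge v$ has exactly the error exponent of the hardest pair (Corollary 2).

| Functionals | Benchmark | Prior work | This work |
|---|---|---|---|
| Mean | $\omega_{\rm sub}$ | $O(\log\frac1\delta)$ † | $O(\log\frac1\delta)$, for all threshold-linear $\theta$ |
| Monotone, on $\mathbb R$ | $\omega$ | $O(\log n\cdot\log\frac n\delta)$ ‡ | $\Theta(\log n+\log\frac1\delta)$ |
| Monotone, on $\mathbb R$ | $\omega_{\rm sub}$ | none known to us | $\Theta(\log n+\log\frac1\delta)$ |
| Monotone, worst order of width $w\ll n$ | $\omega$ | none known to us | $\Theta(w\log\frac nw+\log\frac1\delta)$ |

*Table 1: The attainable radius, multiplied by $n$. † Dang et al. (2023). ‡ Implicit in Guo et al. (2021).*

### 2.2 Related Work

**Attainability of two-point rates.** The minimax theory of Donoho and Liu (1991) was developed further by Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019). Their general theorems rely on linearity and convexity. Cai and Low (2015) used local moduli as instance-wise benchmarks.

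Dang et al. (2023) showed, in our terms, that median-of-means is subset-optimal for the mean at constant price. Their hard alternatives already satisfy $Q\le2P$. Compton and Valiant (2025) proved positive and negative results for location estimation. Their modulus ranges over translates of $P$, so their results and ours are incomparable. We know of no earlier work that determines the price for monotone functionals, or that poses this case of the attainability question explicitly.

**Stochastic dominance.** The subset benchmark, the choice of monotone functionals, and the plan of pruning and then sandwiching come from Dick et al. (2023). Their general result concerns privacy error on a fixed dataset.

The closest statistical argument is in work on learning auctions and related problems (Guo et al., 2019, 2021). It sandwiches the sample between two fixed shifts of $P$ given by a Bernstein band. Those papers state worst-case sample complexities, and Table 1 translates their argument into our terms. We replace their product of logarithms by a sum, strengthen the benchmark, and prove a matching lower bound.

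**Tools.** Our dominating distribution is the estimator of Grenander (1956). Groeneboom and Pyke (1983) analyzed it asymptotically using the cycle structure of convex minorants (Spitzer, 1956). We use that structure to get a finite-sample exponential bound. Csiszár (1984) proved a finite-sample Sanov inequality for convex events. Our intervals are those of empirical likelihood (Owen, 1988), whose finite-sample validity for bounded means was shown by Cappé et al. (2013). For trimmed means, see Lugosi and Mendelson (2021). Our lower bound uses a soft-covering argument in the style of Wyner (1975).

## 3 Subset-Optimal Estimation on the Line

**Algorithm 1: Trimmed plug-in**

*Input:* a sample of size $n$ and an integer $r\ge1$.

1. Remove the $r$ smallest and the $r$ largest points.
2. Let $P_{n,r}$ be the empirical distribution of the remaining points.
3. Output $\theta(P_{n,r})$.

Our main result is the following.

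**Theorem 1.** Let $r\le n/8$ and $h=(6r+2\log n)/n$. For every $P$, with probability at least $1-4e^{-r/3}$, there are $Q_-,Q_+\in\mathcal S(P,h)$ with
$$Q_-\preceq P_{n,r}\preceq Q_+ .$$
On this event, every monotone $\theta$ satisfies $|\theta(P_{n,r})-\theta(P)|\le\omega_{\rm sub}(P,h)$.

Taking $r=\lceil3\log(4/\delta)\rceil$ gives radius $O(\log(n/\delta)/n)$. The event does not depend on $\theta$, so $\theta$ may be chosen after seeing the data.

The proof has two steps. We first sandwich the untrimmed sample between distributions close to $P$. We then show that trimming turns these into subpopulations.

### 3.1 Dominating the Sample

**Theorem 2.** Let $L=2+\log n$. For every $P$ there are random distributions $R_-\preceq P_n\preceq R_+$ and random variables $\Lambda_\pm\ge n\,\mathrm{KL}(R_\pm\|P)$ such that
$$\log\mathbb E\,e^{\lambda\Lambda_\pm}\le\frac{\lambda L}{1-\lambda}\qquad(0\le\lambda<1).\tag{1}$$
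Consequently, for each sign and every $x>0$,
$$\Pr\big[\Lambda_\pm\ge(\sqrt x+\sqrt L)^2\big]\le e^{-x}.\tag{2}$$

The proof is in Appendix A. If $\Gamma$ is an upward-closed set of distributions, then $P_n\in\Gamma$ implies $R_+\in\Gamma$. Hence
$$\Pr[P_n\in\Gamma]\le\exp\Big(-\Big(\sqrt{n\inf_{Q\in\Gamma}\mathrm{KL}(Q\|P)}-\sqrt L\Big)_+^2\Big).$$
This is Sanov's upper bound at a finite sample size, and it needs neither convexity nor closedness of $\Gamma$.

The next step uses the construction of $R_-$, so we give it here. Write the sample as the image of uniform variables $U_1,\dots,U_n$ under the quantile function of $P$. This nondecreasing map preserves the order $\preceq$ and the relation $Q\le2P$. It commutes with trimming and does not increase $H$ or KL. *We may therefore assume that $P$ is uniform on $(0,1)$.*

Let $U_{(0)}=0$, and take the greatest convex minorant of the points $(i,U_{(i)})$, $0\le i\le n$. Let its vertices be $0=i_0<\dots<i_K=n$, and put
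$$m_k=i_k-i_{k-1},\qquad \Delta_k=U_{(i_k)}-U_{(i_{k-1})}.$$
Let $R_-$ have density $f=m_k/(n\Delta_k)$ on $(U_{(i_{k-1})},U_{(i_k)}]$, and $f=0$ beyond $U_{(n)}$. By convexity, $f$ is nonincreasing.

Write $N(u)=\#\{i:U_i\le u\}$. The $(i/n)$-quantile of $R_-$ is the value of the minorant at $i$, which is at most $U_{(i)}$. Thus
$$\int_0^uf\ \ge\ \frac{N(u)}n,\quad\text{with equality at each }u=U_{(i_k)}.\tag{3}$$
In particular $R_-\preceq P_n$. Reflecting $u\mapsto1-u$ gives $R_+$.

### 3.2 Trimming

Near $0$ the density $f$ can be large. The next lemma, proved in Appendix A, limits the excess mass.

**Lemma 2.** $\Pr[\exists u:\ N(u)\ge\frac32nu+r]\le(3/2)^{-r}\le e^{-r/3}$.

*Proof of Theorem 1.* We may assume $r\ge3$, since otherwise the claim is vacuous. By (2) and Lemma 2, with probability at least $1-2e^{-r/3}$,
$$n\,\mathrm{KL}(R_-\|P)\le\tfrac{2r}3+2L\le2r+2\log n\qquad\text{and}\qquad N(u)\le\tfrac32nu+r\ \text{ for all }u.$$
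We construct $Q_-$ on this event. Reflection then gives $Q_+$.

The set $\{f>3/2\}$ is an interval $(0,v]$ with $v=U_{(i_k)}$ for some $k\ge0$. By (3),
$$\int(f-\tfrac32)_+=\frac{N(v)}n-\tfrac32v\le\frac rn .$$
So $G(u)=\int_0^u\min(f,\frac32)$ satisfies $G(u)\ge(N(u)-r)_+/n$.

Put $\rho=1-2r/n\ge3/4$. Since $G(1)\ge\rho$, the function $\min(1,G/\rho)$ is a distribution function. Let $Q_-$ be its distribution and $q$ its density. We check the three requirements.

- The distribution function of $P_{n,r}$ is $\min\big(1,(N(u)-r)_+/(n\rho)\big)$. Hence $Q_-\preceq P_{n,r}$.
- We have $q\le3/(2\rho)\le2$. Hence $Q_-\le2P$.
- We have $f\ge\rho q$, so $\int\sqrt{qf}\ge\sqrt\rho\ge\rho$ and $H^2(Q_-,R_-)\le2r/n$. Hence
$$H^2(Q_-,P)\le2H^2(Q_-,R_-)+2H^2(R_-,P)\le\frac{4r}n+\mathrm{KL}(R_-\|P)\le h.$$

Finally, monotonicity gives $\theta(Q_-)\le\theta(P_{n,r})\le\theta(Q_+)$. ∎

### 3.3 Intuition

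A tail of $P$ has about $\log n$ dyadic quantile ranges that contain data. At quantile $u$, sampling shifts the distribution function by about $\sqrt{u/n}$. Reweighting that range to absorb the shift costs about $1/n$ in squared Hellinger distance, whatever $u$ is. This accounts for the $\log n$ term.

A fixed confidence band must allow for a rare deviation in every range at once, and so pays $\log n\cdot\log(1/\delta)$. The convex minorant is chosen after the sample is seen and pays only for the deviations that occur.

Only the most extreme observations need a large increase in weight. Trimming removes them, and the remaining reweighting can be done by deletion.

## 4 The Logarithm Is Necessary

Say that radius $h$ is *unattainable* for $\theta$ at sample size $n$ if every estimator, possibly randomized, has a distribution $P$ with
$$\omega(P,h)=0\qquad\text{and}\qquad\Pr\big[|A-\theta(P)|\ge\tfrac12\big]\ge\tfrac25 .$$
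This rules out every error factor $\alpha$, for both moduli.

**Theorem 3.** There are constants $c>0$ and $n_0$, and a single monotone functional on distributions over $\mathbb R$, for which radius $c\log n/n$ is unattainable at every $n\ge n_0$.

The theorem follows from a lemma about arbitrary partial orders. A *$(w,m)$-ladder* is a set of distinct points $x_{ij}^\pm$, for $i\le w$ and $j\le m$, with the following property: the ladder points that are $\ge x_{ij}^+$ are exactly $x_{ij}^+$ and the points $x_{ij'}^\pm$ with $j'>j$. A chain of $2m$ points is a $(1,m)$-ladder. An antichain of $2w$ points is a $(w,1)$-ladder.

**Lemma 3.** There is a constant $d_0$ such that the following holds. Suppose the space contains a $(w,m)$-ladder with $d=wm\ge d_0$, and $n\ge w2^{m+1}$. Then there are a monotone $\theta$ with values in $[0,1]$, and two finite lists $\mathcal P_0,\mathcal P_1$ of distributions on the ladder, such that:

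1. $\theta\equiv k$ on $\mathcal N(P,10^{-8}d/n)$ for each $P\in\mathcal P_k$, $k\in\{0,1\}$.
2. The averages of $P^n$ over $\mathcal P_0$ and over $\mathcal P_1$ are within total variation distance $1/5$.

In particular, radius $10^{-8}d/n$ is unattainable for $\theta$.

Both proofs are in Appendix B. The functional in Lemma 3 is a clipped maximum of expectations of nondecreasing functions. So the logarithm already arises for the optimal value of a finite decision problem.

The logarithm disappears when each comparison $\theta>y$ is decided by a single expectation. Call $\theta$ *threshold-linear* if there are nondecreasing functions $\psi_y:\mathbb R\to\mathbb R$ with
$$\theta(Q)>y\iff Q\psi_y>0$$
for all $y$ and all $Q$ under which every $\psi_y$ is integrable. Examples include the mean, lower quantiles, expectiles, and $\ell_p$ minimizers for $p>1$.

**Theorem 4.** Let $\theta$ be threshold-linear, let every $\psi_y$ be $P$-integrable, and let $r\le n/40$. With probability at least $1-8e^{-r/6}$,
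$$|\theta(P_{n,r})-\theta(P)|\le\omega_{\rm sub}(P,2r/n).$$

The proof is in Appendix C.

## 5 Monotone Functionals on Partial Orders

The *width* of a partial order is the supremum of the sizes of its antichains.

**Theorem 5.** There are constants $c>0$ and $n_0$ such that, on every countable partial order of width $w$:

(a) If $w<\infty$, then for every $P$, with probability at least $1-\delta$, all monotone $\theta$ satisfy
$$|\theta(P_n)-\theta(P)|\le\omega\Big(P,\ \frac{\log(2/\delta)+3w+w\log(1+n/w)}n\Big).$$

(b) If $\min(w,n)\ge n_0$, then radius $c\min(w,n)/n$ is unattainable for some monotone $\theta$.

(c) If the order consists of $w$ mutually incomparable infinite chains and $n\ge n_0w$, then radius $cw\log(n/w)/n$ is unattainable for some monotone $\theta$.

The proof is in Appendix D. It follows that the worst-case price over monotone functionals is polylogarithmic in $n$ if and only if the width is finite. Part (b) also holds on $\mathbb R^2$ with the coordinatewise order. There the width is infinite, and even a constant radius is unattainable.

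## 6 Implications for Inference and Learning

**Confidence intervals.** For $x>0$, let $t=(\sqrt x+\sqrt L)^2$ and
$$\mathcal B=\{Q:\mathrm{KL}(P_n\|Q)\le t/n\}.$$
For a set $\mathcal Q$ of distributions, write $[\theta(\mathcal Q)]$ for the interval $[\inf_{\mathcal Q}\theta,\ \sup_{\mathcal Q}\theta]$.

**Corollary 1.** For every $P$ on $\mathbb R$, with probability at least $1-2e^{-x}$, all monotone $\theta$ satisfy
$$\theta(P)\in[\theta(\mathcal B)]\subseteq\big[\theta(\{Q:C(P,Q)\le t/n\})\big].$$

The leading constant in this radius is optimal. Chernoff's theorem (1952) states that the best maximum error in testing $P^n$ against $Q^n$ is $e^{-nC(P,Q)+o(n)}$. Take $x=an$, so that $t/n\to a$. Suppose an interval procedure covers with probability $1-2e^{-x}$ under every distribution. If it excludes $\theta(Q)$ with that probability under $P$, then it tests $P$ against $Q$. It can therefore do so for infinitely many $n$ only if $C(P,Q)\ge a$.

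**Composite tests.** For $u<v$, let $C^*=\inf\{C(P,Q):\theta(P)\le u,\ \theta(Q)\ge v\}$.

**Corollary 2.** Let $\theta$ be monotone and $t<nC^*$. Declare "$\theta\ge v$" if some $Q\in\mathcal B$ has $\theta(Q)\ge v$, and "$\theta\le u$" otherwise. This test errs with probability at most $e^{-x}$ under every distribution in either hypothesis. Hence the minimax error exponent is exactly $C^*$.

**Uniform estimation with heavy tails.**

**Corollary 3.** On the event of Theorem 1, every nondecreasing $P$-integrable $g$ satisfies
$$|P_{n,r}g-Pg|\le\inf_{1<k\le2}\|g-Pg\|_{L^k(P)}\,(12h)^{1-1/k}.$$

Thus one trimmed sample estimates every monotone payoff to within $O(\sqrt{\log(n/\delta)/n})$ times that payoff's own standard deviation. This covers, for example, all posted prices and all newsvendor orders at once, with no tail assumption. The three corollaries are proved in Appendix E.

## 7 Conclusion

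For monotone functionals on the line, two-point rates are attainable at every distribution at price $\Theta(1+\log n/\log(1/\delta))$. A trimmed plug-in estimator achieves this against a benchmark that faces only deletions. Beyond the line, attainability is decided by the width of the order.

Our moduli range over all nearby distributions, or all nearby subpopulations, so we make no claim about the smaller moduli of restricted models. We have also not determined the best constant in front of $\log n$.

## Appendix A: Proofs for Section 3

### A.1 Proof of Theorem 2

It suffices to treat uniform $P$ and the distribution $R_-$ of Section 3.1. Put $\Lambda=n\,\mathrm{KL}(R_-\|P)$.

**Exponential spacings.** Write $U_{(i)}=S_i/S_{n+1}$, where $S_i=E_1+\dots+E_i$ and the $E_i$ are independent standard exponentials. The convex minorant of $(i,S_i)_{0\le i\le n}$ has the same vertices $i_k$. Let $G_k=S_{i_k}-S_{i_{k-1}}$ and $\phi(m,g)=g-m-m\log(g/m)$. Using $\log z\le z-1$, $\sum_kG_k=S_n$ and $\sum_km_k=n$,
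$$\Lambda=\sum_km_k\log\frac{m_k}{G_k}+n\log\frac{S_{n+1}}n\ \le\ \sum_k\phi(m_k,G_k)+E_{n+1}.\tag{4}$$

**Faces are cycles.** We use the Bohnenblust–Spitzer bijection (Spitzer, 1956). Almost surely, distinct nonempty subsets of $E_1,\dots,E_n$ have distinct averages. Given an ordering of the indices, form the walk of partial sums and its convex minorant. Read the indices along each face as a cycle. This produces a permutation of $\{1,\dots,n\}$.

Every permutation arises from exactly one ordering. Each cycle has exactly one rotation whose partial sums stay above its chord, namely the one starting just after the minimum of its centered partial sums. The cycles must then be listed in increasing order of average.

The $E_i$ are exchangeable, so we may apply this bijection to a uniformly random ordering. Therefore the multiset $\{(m_k,G_k)\}$ has the law of
$$\Big\{\Big(|c|,\ \sum_{i\in c}E_i\Big):c\text{ a cycle of }\pi\Big\},$$
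where $\pi$ is a uniform permutation independent of the $E_i$. Given $\pi$, these sums are independent Gamma variables with shapes $|c|$.

**One face.** Let $s=1-\lambda$, let $G$ be Gamma with shape $m$, and let $b(y)=\Gamma(y+1)e^yy^{-y}$. Direct integration gives
$$\mathbb E\,e^{\lambda\phi(m,G)}=\frac{e^{-\lambda m}m^{\lambda m}\,\Gamma(sm)}{s^{sm}\,\Gamma(m)}=\frac{b(sm)}{s\,b(m)}.$$
Convexity of $\log\Gamma$ gives $(\log\Gamma)'(y+1)\ge\log\Gamma(y+1)-\log\Gamma(y)=\log y$. So $b$ is nondecreasing, and the expectation is at most $1/s$.

**All faces.** The number of cycles of $\pi$ is distributed as a sum of independent Bernoulli$(1/i)$ variables, $i\le n$. Also $E_{n+1}$ is independent of the faces, and $\mathbb Ee^{\lambda E_{n+1}}=1/s=1+\lambda/s$. By (4),
$$\mathbb E\,e^{\lambda\Lambda}\le\frac1s\,\mathbb E\,s^{-K}=\Big(1+\frac\lambda s\Big)\prod_{i=1}^n\Big(1+\frac\lambda{si}\Big)\le\exp\Big(\frac\lambda s(2+\log n)\Big).$$
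This is (1). For $t>L$, Markov's inequality with $s=\sqrt{L/t}$ gives $\Pr[\Lambda\ge t]\le e^{-(\sqrt t-\sqrt L)^2}$, which is (2). ∎

### A.2 Proof of Lemma 2

Let $b=3/2$. Since $N(u)\le n$, only $u<1/b$ matters. Condition the variable $\prod_i\big(b\,\mathbf 1\{U_i\le1/b\}\big)$ on the sample points lying in $[0,u]$. This gives a nonnegative right-continuous martingale with mean one:
$$M(u)=b^{N(u)}\,z(u)^{\,n-N(u)},\qquad z(u)=\frac{1-bu}{1-u}\in(0,1].$$
We have $\log z(u)\ge1-1/z(u)=-(b-1)u/(1-bu)$. If $N(u)\ge bnu+r$, then $n-N(u)\le n(1-bu)$, and so
$$\log M(u)\ge r\log b+nu\,(b\log b-b+1)\ge r\log b.$$
The maximal inequality for nonnegative martingales completes the proof. ∎

## Appendix B: Proofs of the Lower Bounds

### B.1 Proof of Lemma 3

**Distributions.** Let $p_j=2^{-j}/\big(2w(1-2^{-m})\big)$, so that $p_j\ge1/n$. Let $P_*$ give mass $p_j$ to each point $x_{ij}^\pm$. For $\sigma\in\{\pm1\}^{w\times m}$, define
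$$P_\sigma(x_{ij}^\pm)=p_j\pm\frac{\sigma_{ij}}{16}\sqrt{\frac{p_j}n}.$$
This is a probability distribution with $\chi^2(P_\sigma\|P_*)=d/(128n)$. So the likelihood ratio $\ell_\sigma=dP_\sigma^n/dP_*^n$ satisfies
$$\|\ell_\sigma\|^2_{L^2(P_*^n)}\le e^{d/128}.\tag{5}$$

**Monotone scores.** For $b\in\{\pm1\}^{w\times m}$, define the nondecreasing function
$$g_b(x)=\min\Big\{4\sqrt n,\ \sum_{(i,j):\,b_{ij}=1}p_j^{-1/2}\,\mathbf 1\{x\ge x_{ij}^+\}\Big\}$$
and the monotone functional $\varphi_b(Q)=\frac{16\sqrt n}d\,(Qg_b-P_*g_b)$.

At $x_{ij}^\pm$, only terms $(i,j')$ with $j'\le j$ contribute to the sum. They total at most $p_j^{-1/2}/(1-2^{-1/2})\le3.42\,p_j^{-1/2}$. So the cap is inactive on the ladder. Each pair has total mass $2p_j$, so $P_\sigma g_b^2\le24d$.

The set $\{x\ge x_{ij}^+\}$ splits the pair $(i,j)$ and no other pair. Hence
$$\varphi_b(P_\sigma)=\frac1d\sum_{(i,j):\,b_{ij}=1}\sigma_{ij}.\tag{6}$$

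Now let $h=10^{-8}d/n$ and $Q\in\mathcal N(P_\sigma,h)$. Write $q,p$ for densities of $Q,P_\sigma$. We have $q-p=2\sqrt p(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2$ and $\int(\sqrt q-\sqrt p)^2\le2h$. By Cauchy–Schwarz,
$$|Qg_b-P_\sigma g_b|\le2\sqrt{24d}\sqrt{2h}+8\sqrt n\,h.$$
Therefore
$$|\varphi_b(Q)-\varphi_b(P_\sigma)|\le16\,(14\cdot10^{-4}+8\cdot10^{-8})<\tfrac1{32}.\tag{7}$$

**Two random lists.** Draw $\sigma^1,\dots,\sigma^M$ and $b^1,\dots,b^M$ independently and uniformly, with $M=\lfloor e^{d/64}/2\rfloor$. By (6) and Hoeffding's inequality, each of the conditions
$$\varphi_{b^l}(P_{b^l})\ge\tfrac38,\qquad\varphi_{b^l}(P_{\sigma^{l'}})\le\tfrac14\qquad(l,l'\le M)\tag{8}$$
fails with probability at most $e^{-d/32}$. There are at most $2M^2$ conditions, so all of them hold with probability at least $1/2$.

Let $T$ be the total variation distance between the averages of $P_{\sigma^l}^n$ and of $P_{b^l}^n$. The differences $\ell_{\sigma^l}-\ell_{b^l}$ are independent with mean zero. By Cauchy–Schwarz and (5),
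$$\mathbb E\,T\le\frac12\Big(\mathbb E\Big\|\frac1M\sum_l(\ell_{\sigma^l}-\ell_{b^l})\Big\|^2_{L^2(P_*^n)}\Big)^{1/2}\le\frac12\sqrt{\frac{2e^{d/128}}M}.$$
This tends to $0$ as $d$ grows. For $d\ge d_0$, Markov's inequality gives $\Pr[T>1/5]<1/2$. So we can fix lists satisfying both (8) and $T\le1/5$.

**The functional.** Let $\mathcal P_0=(P_{\sigma^l})_l$ and $\mathcal P_1=(P_{b^l})_l$. Let $\theta$ be $16\max_l\varphi_{b^l}-\frac92$, clipped to $[0,1]$. By (7) and (8), the maximum is at most $9/32$ on the neighborhoods of $\mathcal P_0$ and at least $11/32$ on those of $\mathcal P_1$. This proves both claims.

Finally, thresholding an estimator at $1/2$ gives a test between the two mixtures. Its two error probabilities sum to at least $4/5$. So under some listed distribution, the estimator errs by at least $1/2$ with probability at least $2/5$. ∎

### B.2 Proof of Theorem 3

For each $n\ge n_0$, place a chain of $2m$ points inside $(n,n+1)$, where $m=\lfloor\log_2n\rfloor-1$. Choose $n_0$ so that $m\ge\max(d_0,\log n)$. Let $\theta_n$ be the functional that Lemma 3 gives with $w=1$, and put $\theta_k\equiv0$ for integers $k<n_0$.

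Let $k(P)$ be the floor of the lower median of $P$, and define
$$\theta(P)=2k(P)+\theta_{k(P)}(P).$$
This functional is monotone. Indeed, if $P\preceq Q$, then either $k(P)<k(Q)$, or both values use the same monotone $\theta_k$.

Let $P$ be a listed distribution for sample size $n$, and let $Q\in\mathcal N(P,h)$ with $h=10^{-8}\log n/n$. By Cauchy–Schwarz, $Q$ gives the support of $P$ mass at least $(1-h)^2>1/2$. So $k(Q)=n$, and $\theta=2n+\theta_n$ throughout this neighborhood. The conclusion of Lemma 3 therefore applies to $\theta$. ∎

## Appendix C: Proof of Theorem 4

**Lemma 4.** Let $g$ be nondecreasing and $P$-integrable, and let $r\le n/40$. There is a fixed $Q\in\mathcal S(P,2r/n)$ with $\Pr[P_{n,r}g>Qg]\le4e^{-r/6}$.

*Proof.* As in Section 3.1, assume $P$ is uniform on $(0,1)$. Put $s=r/n$, $J=[2s,1-s/2]$ and $T=(1-s/2,1)$.

By Chernoff bounds, except with probability $e^{-r/4}+e^{-r/6}+e^{-n/2}\le3e^{-r/6}$:

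- at least $r$ sample points lie below $J$;
- at most $r$ sample points lie in $T$;
- the number $m$ of sample points in $J$ is at least $n/2$.

On this event, the points in $J$ occupy a window of ranks whose endpoints are at least $r+1$ and $n-r$, respectively. So $P_{n,r}g\le\bar g$, where $\bar g$ is the average of $g$ over the sample points in $J$.

Let $W$ be uniform on $J$ and let $\gamma=g(1-s/2)$. Put $Z(\lambda)=\log We^{\lambda g}$, and let $W_\lambda$ have density $e^{\lambda g-Z(\lambda)}$ with respect to $W$. Define
$$D(\lambda)=\mathrm{KL}(W_\lambda\|W)=\lambda W_\lambda g-Z(\lambda),\qquad B(\lambda)=\lambda\gamma-Z(\lambda).$$
These functions are continuous, vanish at $0$, and satisfy $0\le D\le B$ for $\lambda\ge0$. The density of $W_\lambda$ with respect to $W$ is at most $e^{B(\lambda)}$.

Choose $\lambda>0$ with
$$(1-s)D(\lambda)+sB(\lambda)=s/3.\tag{9}$$
Then $B(\lambda)\le1/3$ and $D(\lambda)\le s/3$. If no such $\lambda$ exists, these two bounds hold for all $\lambda$. In that case $W(g=\gamma)\ge e^{-1/3}$, and we take $\lambda=\infty$ and $W_\infty=W(\cdot\mid g=\gamma)$. By bounded convergence, $W_\infty$ obeys the same density and divergence bounds.

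Let $Q=(1-s)W_\lambda+s\,\mathrm{Unif}(T)$. Its density is $2$ on $T$, and at most $e^{1/3}/|J|<2$ on $J$, since $|J|\ge15/16$. Moreover,
$$\mathrm{KL}(Q\|P)\le\frac s3+\log\frac1{|J|}+s\log2\le4s.$$
So $Q\in\mathcal S(P,2s)$. Since $g\ge\gamma$ on $T$, we also have $Qg\ge(1-s)W_\lambda g+s\gamma$.

If $\lambda=\infty$, then $Qg\ge\gamma\ge\bar g$. Otherwise, condition on which of the three regions contains each sample point. The $m$ points in $J$ are then i.i.d. from $W$. By Markov's inequality, except with probability $e^{-ms/3}\le e^{-r/6}$,
$$\lambda\bar g\le Z(\lambda)+\frac s3=\lambda\big[(1-s)W_\lambda g+s\gamma\big]\le\lambda\,Qg,$$
where the equality is (9). ∎

*Proof of Theorem 4.* Put $\Delta=\omega_{\rm sub}(P,2r/n)$, which we may assume is finite. Apply Lemma 4 to $g=\psi_y$ with $y=\theta(P)+\Delta$. The resulting $Q$ has $\theta(Q)\le y$, so $Q\psi_y\le0$. Hence $\Pr[\theta(P_{n,r})>y]\le4e^{-r/6}$.

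For $y<\theta(P)-\Delta$, every $Q\in\mathcal S(P,2r/n)$ has $Q\psi_y>0$. The reflection of Lemma 4 then gives $\Pr[\theta(P_{n,r})\le y]\le4e^{-r/6}$. Let $y$ increase to $\theta(P)-\Delta$ and add the two bounds. ∎

## Appendix D: Proof of Theorem 5

We use two published results.

- A partial order of finite width $w$ can be partitioned into $w$ chains (Dilworth, 1950).
- If $\hat\pi$ is the empirical distribution of $n$ draws from a distribution $\pi$ on $w$ symbols, then $\mathbb E\,e^{\lambda n\mathrm{KL}(\hat\pi\|\pi)}\le(1-\lambda)^{-(w-1)}$ for $0\le\lambda<1$ (Agrawal, 2020).

**(a)** Write $P=\sum_c\pi_cP^{(c)}$, where $P^{(c)}$ is supported on chain $c$. Condition on which chain contains each sample point, and let $n_c$ be the number of points in chain $c$.

A countable chain embeds in $\mathbb R$, so Theorem 2 applies independently to each chain with $n_c\ge1$. It gives a distribution $R^{(c)}$ dominated by that chain's empirical distribution, and a variable $\Lambda_c\ge n_c\,\mathrm{KL}(R^{(c)}\|P^{(c)})$. Since this divergence is finite, $R^{(c)}$ is supported on the chain.

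Put $R_-=\sum_c(n_c/n)R^{(c)}$. An upward-closed set meets each chain in an upward-closed set, so $R_-\preceq P_n$. By the chain rule,
$$n\,\mathrm{KL}(R_-\|P)\le\Lambda:=n\,\mathrm{KL}(\hat\pi\|\pi)+\sum_c\Lambda_c .$$
Concavity gives $\sum_{c:\,n_c\ge1}(2+\log n_c)\le2w+w\log(1+n/w)$. Also $(1-\lambda)^{-1}\le e^{\lambda/(1-\lambda)}$. So $\Lambda$ satisfies (1), and hence (2), with $L$ replaced by $L'=3w+w\log(1+n/w)$.

With probability at least $1-\delta/2$, therefore,
$$H^2(R_-,P)\le\frac{\Lambda}{2n}\le\frac{\log(2/\delta)+L'}n.$$
The same holds for some $R_+\succeq P_n$. Monotonicity gives the claim.

**(b)** Let $w'=\lfloor\min(w,n)/4\rfloor$. An antichain of size $2w'$ is a $(w',1)$-ladder, and $n\ge4w'$. Apply Lemma 3.

**(c)** Let $m=\lfloor\log_2(n/w)\rfloor-1$. Taking $2m$ points from each chain gives a $(w,m)$-ladder, and $n\ge w2^{m+1}$. Apply Lemma 3. ∎

## Appendix E: Proofs for Section 6

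**Lemma 5.** Let $A\preceq A'$ and $B$ be distributions on $\mathbb R$. There is $B'\succeq B$ with $\mathrm{KL}(A'\|B')\le\mathrm{KL}(A\|B)$. The same holds with both orders reversed.

*Proof.* The quantile coupling gives a Markov kernel $K$ with $AK=A'$ such that $K(y,\cdot)$ is supported on $[y,\infty)$ for $A$-almost every $y$. On the exceptional set, let $K(y,\cdot)$ be the point mass at $y$. Take $B'=BK$ and use data processing. ∎

**Proof of Corollary 1.** By Theorem 2, with probability at least $1-2e^{-x}$, both $\mathrm{KL}(R_\pm\|P)\le t/n$.

Apply Lemma 5 to $R_-\preceq P_n$ with $B=P$. It gives $Q\succeq P$ with $Q\in\mathcal B$. Hence $\sup_{\mathcal B}\theta\ge\theta(P)$.

Next take any $Q\in\mathcal B$, and apply Lemma 5 to $P_n\preceq R_+$ with $B=Q$. It gives $Q'\succeq Q$ with $\mathrm{KL}(R_+\|Q')\le t/n$. By Jensen's inequality, for every $a\in(0,1)$,
$$-\log\int(dP)^a(dQ')^{1-a}\le a\,\mathrm{KL}(R_+\|P)+(1-a)\,\mathrm{KL}(R_+\|Q')\le t/n.$$
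So $C(P,Q')\le t/n$ and $\theta(Q)\le\theta(Q')$. The lower endpoints are symmetric. ∎

**Proof of Corollary 2.** Suppose $\theta(P)\ge v$. When $\mathrm{KL}(R_-\|P)\le t/n$, the first step above gives $Q\in\mathcal B$ with $\theta(Q)\ge v$, so the test is correct.

Suppose $\theta(P)\le u$. When $\mathrm{KL}(R_+\|P)\le t/n$, an error would give, by the second step, a distribution $Q'$ with $\theta(Q')\ge v$ and $C(P,Q')\le t/n<C^*$. This is impossible.

Each of these two events fails with probability at most $e^{-x}$. Since $L=o(n)$, every exponent below $C^*$ is achieved. Chernoff's theorem, applied to each pair, rules out larger exponents. ∎

**Proof of Corollary 3.** We have $Q_-g\le P_{n,r}g\le Q_+g$, so it suffices to bound $|Qg-Pg|$ for $Q\in\mathcal S(P,h)$. Let $q=dQ/dP\in[0,2]$ and $k'=k/(k-1)\ge2$. Then
$$P|q-1|^{k'}\le P(q-1)^2\le(1+\sqrt2)^2\,P(\sqrt q-1)^2\le12h.$$
Hölder's inequality applied to $Qg-Pg=P[(g-Pg)(q-1)]$ completes the proof. ∎
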